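\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
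\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Three Generic Gain Regimes Globally Identify\\
a Stable Nonnegative Feedback Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Working paper, January 2027}{Global Identification of Feedback Networks}
\maketitle

\begin{abstract}
We consider a feedback network with loop matrix $\bPhi\diag(\bgam)$
and known gains $\bgam$, whose outputs reveal its resolvent up to an
unknown constant confound. For finitely many gain regimes, Woo (2026)
proved local identification of $\bPhi$ under a Jacobian rank
condition that involves $\bPhi$ itself. We prove global
identification under a condition on the gains alone. We assume a
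nonnegative stable network, positive gains and, unless noted, a known
reversal share. Suppose every gain varies and no two reciprocal gain
paths are affinely related, as holds for almost every choice of three
regimes. Then every strongly connected network is globally
identified. In an arbitrary network, all couplings on cycles are
identified, and hence so is the whole spectrum. We also show that
each network is identified by almost every triple of regimes, and
that any three distinct regimes over which all gains vary identify
almost every network. With two or more channels, both statements fail
for two regimes, where even the spectral radius can be ambiguous
although the rank condition holds. Two regimes do identify all
networks under an explicit inequality whose constant is optimal for
four or more channels. A single constant gain prevents identification
of every network, and the ``dark block'' left open by Woo is in
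general not identified. Finally, we give closed-form recovery, under
invertibility conditions, when the reversal is unknown or when only
the full-period regressor is available.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} several feedback loops act on one medium, their
stability is a joint property. It is set by the spectral radius of a
loop matrix $\bL=\bPhi\diag(\bgam)$, where $\bgam$ lists the actuation
gains and $\bPhi$ records how each action displaces each channel.
Leveraged funds that rebalance in a common closing auction are one
example \cite{woo-loop}. There the gains are public and change over
time, while $\bPhi$ has to be inferred from outputs.

Woo \cite{woo} formulated this inference problem. In a regime with
gains $\bgam$, a regression of one observed output on another returns
\begin{equation}
\bB(\bgam)=\bC-\theta\big[(\bI-\bPhi\diag(\bgam))^{-1}-\bI\big],
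\label{eq:map}
\end{equation}
with $\theta$ known and $\bC$ an arbitrary unknown matrix. The main
result for the exact model, \cite[Thm.~2]{woo}, says that finitely
many regimes identify $(\bC,\bPhi)$ \emph{locally} if a stacked
Jacobian has full rank at the true $\bPhi$. A second result,
\cite[Thm.~3]{woo}, gives point identification of rows and columns of
the resolvent. It works with derivatives of \eqref{eq:map}, and so
uses an open set of gain values.

Local identification does not tell a supervisor how close the system
is to instability. Take the regimes $(1,1)$ and $(2,\tfrac45)$ and the
networks
\begin{equation}
\bPhi=\frac1{98}\begin{bmatrix}17&65\\17&65\end{bmatrix},\qquad
\bPsi=\frac1{294}\begin{bmatrix}85&65\\85&65\end{bmatrix}.
\label{eq:example}
\end{equation}
Both are stable in both regimes and satisfy the rank condition. For
both, each row of the resolvent changes by $(85,13)/48$ between the
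regimes, so with suitable confounds they give the same regressions.
Yet their spectral radii in the first regime are $41/49\approx0.84$
and $25/49\approx0.51$. These lie on opposite sides of the alarm level
$0.56$ used in \cite{woo}.

We show that a third regime in general position rules out such
spectral ambiguity, whatever the size of the network. The proof has
two steps. Stability forces the difference of two indistinguishable
networks to be singular. Variation in the gains then forces its kernel
to be spanned by a set of channels that sends nothing to the rest of
the network. Repeating the argument confines all ambiguity to links
that lie on no cycle.

\emph{Contributions.} All results assume nonnegative stable networks
and positive gains, and (i)--(iv) assume that $\theta$ is known.
(i) If every gain varies and no two reciprocal gain paths are affinely
related, then every strongly connected network is globally identified,
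and so is the spectrum of every network. The rank condition, evaluated
at the cyclic part of a network, decides exactly whether all networks
with that cyclic part are identified (Theorem~\ref{thm:main}).
(ii) Any design with three distinct regimes and no constant gain
identifies almost every network (Theorem~\ref{thm:generic}), and every
network is identified by almost every three-regime design
(Corollary~\ref{cor:three}).
(iii) With two or more channels, three cannot be lowered to two in
either statement. We give a sufficient condition, with a sharp
constant, for two regimes to identify all networks
(Theorem~\ref{thm:two}).
(iv) The question is raised in \cite[Sec.~V-A]{woo} whether
higher-order variation of the other gains identifies the resolvent
block of the channels with constant gains. It does not
(Theorem~\ref{thm:dark}).
(v) Under invertibility conditions, $\bPhi$ has a closed form even if
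$\theta$ is replaced by an unknown matrix (Theorem~\ref{thm:closed}),
or if $\theta$ is known and only the full-period regressor is observed
(Proposition~\ref{prop:full}).

Table~\ref{tab:compare} compares the main results with those of
\cite{woo}.

\begin{table}[t]
\caption{Identification in the exact model \eqref{eq:map}.}
\label{tab:compare}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Gains & Network & Conclusion\\
\midrule
\cite[Thm.~2]{woo} & finitely many & rank condition & $\bPhi$, local\\
\cite[Thm.~3]{woo} & open set & outgoing paths & rows, columns\\
\midrule
Thm.~\ref{thm:main}(i) & separating & every & spectrum\\
Thm.~\ref{thm:main}(ii) & separating & strongly conn. & $\bPhi$, global\\
Thm.~\ref{thm:generic} & $\ge3$, all varying & almost every & $\bPhi$, global\\
Cor.~\ref{cor:three} & almost every triple & any given one & $\bPhi$, global\\
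Thm.~\ref{thm:two}(i) & 2, spread $\le1$ & every & $\bPhi$, global\\
\bottomrule
\end{tabular}

\vspace{3pt}
\parbox{\columnwidth}{\footnotesize Note: separating designs are
defined in Section~\ref{sec:ident}, and the spread in
Section~\ref{sec:count}.}
\end{table}

\section{Related Work}\label{sec:related}

The model, its moment, and the local theory are due to Woo
\cite{woo,woo-loop}. The local argument is of the Jacobian type going
back to Rothenberg \cite{rothenberg}. Three other lines of work bear on
the global question.

\emph{Network identifiability.} This literature asks when a closed-loop
transfer matrix, or part of it, determines the network
\cite{weerts,hendrickx,zhou}. Legat and Hendrickx \cite{legat} show
that local and global identifiability coincide when all unknown links
run one way between two known subnetworks, because the response is then
affine in those links. We use the same observation for one direction of
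Theorem~\ref{thm:main}(iii). Hansson \cite{hansson} recently showed
that generic local identifiability need not imply generic global
identifiability, even under a spectral-radius bound. So there is no
general principle that would upgrade the local theorem. De Paula, Rasul
and Souza \cite{depaula} obtain global identification of a social
network from the reduced form of a panel model. Our setting differs from
all of these in that $\bC$ is unrestricted, so a single regime carries
no information about $\bPhi$.

\emph{Identification from several environments.} Changes in shock
variances identify simultaneous equations if the changes are not
proportional across shocks \cite{rigobon,backshift}. Our design
condition has the same pairwise form. We also borrow the standard device
of that literature, which is to produce a diagonal matrix with distinct
entries. The equations differ: those works jointly diagonalize
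covariance matrices, whereas we compare resolvents that are known up to
a common shift.

\emph{Tunable loads.} Del Hougne \cite{vna1,vna3} recovers a scattering
matrix from a linear-fractional response to known loads, with three load
values per port. That model has more free blocks than \eqref{eq:map}.
The closed form in \cite{vna3} uses quadratically many prescribed
configurations, some of them non-diagonal. Here the number of regimes
does not grow with the network. Our closed form rests on clearing the
denominator of a rational model, as in Levy's method \cite{levy}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Observation model}

We use the model of \cite{woo}, with $n$ channels:
\begin{align}
\br_{2,t}&=\bPhi\diag(\bgam_t)(\br_{1,t}+\br_{2,t})+\mathbf v_t,
\label{eq:loop}\\
\br_{\mathrm{on},t}&=-\theta\,\br_{2,t}+\bC\br_{1,t}+\mathbf w_t .
\label{eq:rev}
\end{align}
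The gains $\bgam_t$, the pre-window output $\br_{1,t}$ and the
post-window output $\br_{\mathrm{on},t}$ are observed. The displacement
$\br_{2,t}$ and the noises are not. The reversal share $\theta>0$ is
known, and $\bC\in\mathbb R^{n\times n}$ is unrestricted.

\begin{assumption}\label{as:model}
The process $(\br_{1,t},\mathbf v_t,\mathbf w_t)$ is stationary, has
finite second moments, and is independent of the gains. Both noises have
mean zero given $\br_{1,t}$, and
$\bSig_1=\mathbb E[\br_{1,t}\br_{1,t}^\top]\succ0$.
\end{assumption}

Solving \eqref{eq:loop} for $\br_{2,t}$ shows that the regression
coefficient of $\br_{\mathrm{on},t}$ on $\br_{1,t}$, given
$\bgam_t=\bgam$, is \eqref{eq:map}.

A \emph{design} is a list of regimes
$\bgam^{(1)},\dots,\bgam^{(q)}\in(0,\infty)^n$, and we write
$\bGam_k=\diag(\bgam^{(k)})$. Gain $j$ \emph{varies} if
$\gamma_j^{(k)}$ is not constant in $k$. A matrix $\bPhi$ is
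\emph{admissible} if $\bPhi\ge0$ entrywise and $\rho(\bPhi\bGam_k)<1$
for all $k$. Put
\[
\bR_k(\bPhi)=(\bI-\bPhi\bGam_k)^{-1},\qquad
\bM_k(\bPhi)=\bR_k(\bPhi)-\bI .
\]
The data are $\bB_k=\bC-\theta\bM_k(\bPhi)$ for $k=1,\dots,q$.

Admissible $\bPhi$ and $\bPsi$ are \emph{equivalent} if
$\bR_k(\bPsi)-\bR_k(\bPhi)$ does not depend on $k$. This happens exactly
when they give the same data under suitable confounds. A feature of
$\bPhi$ is \emph{identified} if every equivalent matrix shares it, and
$\bPhi$ is \emph{globally identified} if it is equivalent only to itself.
In that case $\bC=\bB_1+\theta\bM_1(\bPhi)$ is identified too. As in
\cite{woo}, these notions refer to the coefficients $\bB_k$. If
$\mathbf v_t\equiv\zero$, equivalent networks generate identical
observations, so our negative results then hold for every statistic.

The \emph{rank condition} of \cite[Thm.~2]{woo} at $\bPhi$, written
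without Kronecker products, is
\begin{equation}
\bR_k(\bPhi)\bE\bGam_k\bR_k(\bPhi)\text{ constant in }k
\ \Longrightarrow\ \bE=\zero .
\label{eq:rank}
\end{equation}

The graph of $\bPhi$ has an edge $j\to i$ when $\phi_{ij}>0$. Its
strongly connected components, singletons included, are called
\emph{components}. The \emph{cyclic part} $\bPhi^\circ$ keeps
$\phi_{ij}$ when $i$ and $j$ lie in the same component and is zero
elsewhere. Thus $\bPhi^\circ=\bPhi$ if $\bPhi$ is strongly connected. We
call $\bPhi$ \emph{acyclic} if $\bPhi^\circ=\zero$. ``Almost every''
refers to Lebesgue measure.

\subsection{The ambiguity equations}

Let $\bPhi,\bPsi$ be equivalent, with
$\bW=\bR_k(\bPsi)-\bR_k(\bPhi)$ and $\bE=\bPsi-\bPhi$. The resolvent
identity, taken in both orders, gives
\[
\bW=\bR_k(\bPsi)\bE\bGam_k\bR_k(\bPhi)
=\bR_k(\bPhi)\bE\bGam_k\bR_k(\bPsi).
\]
The inverse of $\bGam_k\bR_k(\bPhi)$ is $\bGam_k^{-1}-\bPhi$. Hence, for
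all $k$,
\begin{equation}
\begin{aligned}
(\bI-\bPsi\bGam_k)\,\bW\,(\bGam_k^{-1}-\bPhi)&=\bE,\\
(\bI-\bPhi\bGam_k)\,\bW\,(\bGam_k^{-1}-\bPsi)&=\bE .
\end{aligned}
\label{eq:amb}
\end{equation}
A matrix $\bE$ satisfying the premise of \eqref{eq:rank} also gives
\eqref{eq:amb}, with $\bPsi=\bPhi$ and with $\bW$ the constant value. To
treat both cases at once, we call any $(\bPhi,\bPsi,\bW,\bE)$ satisfying
\eqref{eq:amb} with $\bPhi,\bPsi$ admissible a \emph{solution}. In every
solution, $\bW$ and $\bE$ have the same rank.

Fix regimes $k,l$ and let $\bH=\bGam_k^{-1}\bGam_l-\bI$. Equate the first
lines of \eqref{eq:amb} for $k$ and $l$. Multiply on the left by
$\bR_k(\bPsi)$ and on the right by $\bGam_l\bR_l(\bPhi)$. The two sides
become $\bW+\bW\bH\bR_l(\bPhi)$ and $\bW-\bM_k(\bPsi)\bH\bW$, so
\begin{equation}
\bW\,\bH\bR_l(\bPhi)=-\bM_k(\bPsi)\bH\,\bW .
\label{eq:syl}
\end{equation}

\subsection{Matrix facts}

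We use three standard facts \cite{berman,horn}.
\begin{itemize}
\item[(F1)] For $\bL\ge0$, $\rho(\bL)<1$ if and only if $\bI-\bL$ has a
nonnegative inverse.
\item[(F2)] If $\bA$ is complex and $|\bA|\le\bL$ entrywise, then
$\rho(\bA)\le\rho(\bL)$. In particular, passing to a principal submatrix
of $\bL$ cannot increase $\rho$.
\item[(F3)] If $\bW\bA=\bA'\bW$ with $\bW\ne\zero$, then $\bA$ and $\bA'$
share a complex eigenvalue.
\end{itemize}
We also use that a nonzero rational function vanishes only on a null set.

Let $\bL\ge0$, $\rho(\bL)<1$, $\bR=(\bI-\bL)^{-1}$ and $\bM=\bR-\bI$.
Split the channels into sets $V$ and $U$. With
$\bN=(\bI-\bL_{UU})^{-1}$ and
$\tilde\bL=\bL_{VV}+\bL_{VU}\bN\bL_{UV}$, block inversion gives
\begin{equation}
\begin{aligned}
\bR_{VV}&=(\bI-\tilde\bL)^{-1},\\
\bR_{VU}&=\bR_{VV}\bL_{VU}\bN,\qquad
\bR_{UV}=\bN\bL_{UV}\bR_{VV},\\
\bR_{UU}&=\bN+\bN\bL_{UV}\bR_{VV}\bL_{VU}\bN .
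\end{aligned}
\label{eq:block}
\end{equation}
Since $\tilde\bL\ge0$ and $\bR_{VV}\ge0$, (F1) gives
$\rho(\tilde\bL)<1$. As $\bM_{VV}=\tilde\bL\bR_{VV}$, we obtain
\begin{equation}
|\det\bM_{VV}|<|\det\bR_{VV}|\quad\text{for every }V\ne\emptyset .
\label{eq:det}
\end{equation}

\section{Global Identifiability}\label{sec:ident}

Let $z_{kj}=1/\gamma_j^{(k)}$, and let
$\mathbf z_j=(z_{1j},\dots,z_{qj})^\top$ be the reciprocal path of gain
$j$. A design is \emph{separating} if every gain varies and
\begin{equation}
\operatorname{rank}[\,\one,\ \mathbf z_i,\ \mathbf z_j\,]=3
\quad\text{for all }i\ne j .
\label{eq:sep}
\end{equation}

\begin{theorem}[Global identification, exact fixed point]
\label{thm:main}
Let the design be separating and let $\bPhi$ be admissible.

(i) The cyclic part $\bPhi^\circ$ is identified. Hence so is the spectrum
of $\bPhi\diag(\bgam)$ for every $\bgam$, observed or not.

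(ii) If $\bPhi$ is strongly connected or acyclic, it is globally
identified and satisfies the rank condition.

(iii) The rank condition holds at $\bPhi^\circ$ if and only if every
admissible matrix with cyclic part $\bPhi^\circ$ is globally identified.
In that case all these matrices satisfy the rank condition.
\end{theorem}

Condition \eqref{eq:sep} says that no two reciprocal paths have
correlation $\pm1$. It holds for almost every triple of regimes, for any
$n$. The gains themselves may be perfectly correlated. For instance, take
three distinct regimes $\mathbf a+s_k\mathbf b$ on a line, with all
$b_j\ne0$ and the ratios $a_j/b_j$ distinct. A nontrivial combination of
$1$, $1/(a_i+sb_i)$ and $1/(a_j+sb_j)$ has at most two zeros in $s$, so
this design is separating.

The proof uses three lemmas. The first is where stability enters.

\begin{lemma}\label{lem:singular}
If the regimes are not all equal, then $\bW$ is singular in every
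solution.
\end{lemma}

\begin{IEEEproof}
Suppose $\bW$ is invertible. Take two different regimes $k,l$, and let
$V$ be the set of channels on which they differ. The diagonal matrix
$\bH$ in \eqref{eq:syl} is nonzero exactly on $V$.

We first show that $\bW_{VV}$ is invertible. Let $\bx$ be supported on
$V$, with $\bW_{VV}\bx_V=\zero$. Then $\bH\bW\bx=\zero$. By
\eqref{eq:syl} and the invertibility of $\bW$, we get
$\bH\bR_l(\bPhi)\bx=\zero$. This says $\bR_l(\bPhi)_{VV}\bx_V=\zero$, so
$\bx=\zero$ by \eqref{eq:block}.

The $V\times V$ block of \eqref{eq:syl} is
\[
\bW_{VV}\bH_{VV}\bR_l(\bPhi)_{VV}
=-\bM_k(\bPsi)_{VV}\bH_{VV}\bW_{VV}.
\]
Taking determinants gives the first line below. System \eqref{eq:amb} is
symmetric in $\bPhi$ and $\bPsi$, so exchanging $(k,\bPsi)$ with
$(l,\bPhi)$ gives the second:
\begin{align*}
|\det\bR_l(\bPhi)_{VV}|&=|\det\bM_k(\bPsi)_{VV}|,\\
|\det\bR_k(\bPsi)_{VV}|&=|\det\bM_l(\bPhi)_{VV}| .
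\end{align*}
By \eqref{eq:det}, the sum of the left sides is strictly larger than the
sum of the right sides. This is a contradiction.
\end{IEEEproof}

Let $\mathcal D$ be the real span of the diagonal matrices
$\bGam_k^{-1}-\bGam_1^{-1}$. If every gain varies, no diagonal entry
vanishes on all of $\mathcal D$. A real vector space is not a finite
union of proper subspaces, so we can fix an invertible
$\bD_0\in\mathcal D$.

\begin{lemma}\label{lem:kernel}
Suppose every gain varies. In every solution, $\mathcal K=\ker\bE$ is
nonzero and $\ker\bW=\bD_0\mathcal K$. Moreover, $\mathcal K$ is
invariant under $\bD_0^{-1}\bD$ for all $\bD\in\mathcal D$, and under
\[
\bD_0^{-1}(\bGam_1^{-1}-\bPhi)\quad\text{and}\quad
\bD_0^{-1}(\bGam_1^{-1}-\bPsi).
\]
\end{lemma}

\begin{IEEEproof}
The outer factors in \eqref{eq:amb} are invertible. Therefore, for all
$k$,
\begin{equation}
(\bGam_k^{-1}-\bPhi)\mathcal K=\ker\bW=(\bGam_k^{-1}-\bPsi)\mathcal K .
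\label{eq:ker}
\end{equation}
So $\dim\mathcal K=\dim\ker\bW$, which is positive by
Lemma~\ref{lem:singular}. Subtracting across regimes gives
$\bD\mathcal K\subseteq\ker\bW$ for all $\bD\in\mathcal D$. For
$\bD=\bD_0$ the dimensions agree, so $\bD_0\mathcal K=\ker\bW$. Now apply
$\bD_0^{-1}$ to these inclusions and to \eqref{eq:ker}.
\end{IEEEproof}

\begin{lemma}\label{lem:tri}
Let the design be separating. For every solution there is an ordered
partition of the channels in which $\bPhi$ and $\bPsi$ are block upper
triangular and $\bW$ and $\bE$ are strictly block upper triangular.
\end{lemma}

\begin{IEEEproof}
We use induction on $n$. For $i\ne j$, the linear functional
$\bD\mapsto(\bD_0^{-1}\bD)_{ii}-(\bD_0^{-1}\bD)_{jj}$ is nonzero on
$\mathcal D$. Otherwise
$\mathbf z_i/(\bD_0)_{ii}-\mathbf z_j/(\bD_0)_{jj}$ would be a multiple
of $\one$, contrary to \eqref{eq:sep}. Hence some $\bD_0^{-1}\bD$ has
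distinct diagonal entries. The invariant subspaces of such a matrix are
coordinate subspaces. By Lemma~\ref{lem:kernel},
$\mathcal K=\operatorname{span}\{\be_j:j\in S\}$ for a nonempty set $S$.

Every diagonal matrix preserves this subspace. Lemma~\ref{lem:kernel}
therefore shows that $\ker\bW=\mathcal K$, and that $\bPhi$ and $\bPsi$
preserve $\mathcal K$. So the columns of $\bW$ and $\bE$ indexed by $S$
vanish, and $\bPhi_{JS}=\bPsi_{JS}=\zero$ for $J=S^c$.

If $J$ is empty, as it must be when $n=1$, we are done. Otherwise list
$S$ first. Every factor in \eqref{eq:amb} is then block upper triangular,
so the $J\times J$ blocks satisfy \eqref{eq:amb} for the design
restricted to $J$. That design is separating, and $\bPhi_{JJ}$ and
$\bPsi_{JJ}$ are admissible for it by (F2). Partition $J$ by the
induction hypothesis and put $S$ in front.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
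Consider a solution that comes from an equivalent pair or from the
premise of \eqref{eq:rank}. Apply Lemma~\ref{lem:tri}. Since
$\bPsi-\bPhi$ equals $\bE$ or $\zero$, the diagonal blocks of $\bPhi$ and
$\bPsi$ agree. Split each of these common blocks into its components,
ordered so that the block is itself block upper triangular. The parts of
the refined partition are the components of both $\bPhi$ and $\bPsi$. The
conclusion of Lemma~\ref{lem:tri} still holds for it. Below, the
subscripts $a,b$ refer to these parts.

(i) The diagonal blocks agree, so $\bPsi^\circ=\bPhi^\circ$. The spectrum
of the block triangular matrix $\bPhi\diag(\bgam)$ depends only on its
diagonal blocks.

(iii) Suppose $\bW\ne\zero$. Choose a nonzero block $\bW_{ab}$ with $b-a$
minimal. The $(a,b)$ block of \eqref{eq:amb} involves only blocks
$\bW_{a'b'}$ with $a'\ge a$ and $b'\le b$. By minimality, all of these
vanish except $\bW_{ab}$. Thus, for all $k$,
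\[
(\bI-\bPhi^\circ\bGam_k)_{aa}\,\bW_{ab}\,
(\bGam_k^{-1}-\bPhi^\circ)_{bb}=\bE_{ab}.
\]
In particular $\bE_{ab}\ne\zero$, and the matrix that keeps only this
block of $\bE$ violates \eqref{eq:rank} at $\bPhi^\circ$. So the rank
condition at $\bPhi^\circ$ forces $\bW=\bE=\zero$. This gives both global
identification of $\bPhi$ and the rank condition at $\bPhi$. The argument
applies to every admissible matrix with the same cyclic part.

Conversely, let $\bE\ne\zero$ violate \eqref{eq:rank} at $\bPhi^\circ$,
and write $\bR_k^\circ=\bR_k(\bPhi^\circ)$. By the first paragraph,
applied to $\bPhi^\circ$, the diagonal blocks of $\bE$ vanish. Let $\bE'$
keep one nonzero block $\bE_{ab}$, with $a\ne b$. Since $\bR_k^\circ$ is
block diagonal, $\bR_k^\circ\bE'\bGam_k\bR_k^\circ$ is constant in $k$.
Let $\bX$ have ones in block $(a,b)$ and zeros elsewhere. For small
$|t|$, the matrix $\bPhi_t=\bPhi^\circ+\bX+t\bE'$ is admissible and has
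cyclic part $\bPhi^\circ$. No walk uses block $(a,b)$ twice, so
\[
\bR_k(\bPhi_t)=\bR_k^\circ+\bR_k^\circ(\bX+t\bE')\bGam_k\bR_k^\circ .
\]
All these $\bPhi_t$ are therefore equivalent.

(ii) If $\bPhi$ is strongly connected, the partition has one part, so
$\bE=\zero$. If $\bPhi$ is acyclic, then $\bPhi^\circ=\zero$. The premise
of \eqref{eq:rank} at $\zero$ says that $\bE\bGam_k$ is constant, and
this forces $\bE=\zero$ because every gain varies. Now apply (iii).
\end{IEEEproof}

\begin{remark}[One-way links can be hidden]
Part (ii) does not extend to all networks. Let $n=2$, $\phi_{11}=a>0$,
$\phi_{12}=t\ge0$ and $\phi_{21}=\phi_{22}=0$. The only resolvent entry
that depends on $t$ is $t\gamma_2/(1-a\gamma_1)$. Any three or more
distinct regimes on the line $\gamma_2=1-a\gamma_1$ form a separating
design. On such a design that entry is constant, so $t$ is not
identified.
\end{remark}

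If a null set of networks may be excluded, separation is not needed.

\begin{theorem}[Arbitrary designs]\label{thm:generic}
If the design has at least three distinct regimes and every gain varies,
then almost every admissible $\bPhi$ is globally identified.
\end{theorem}

\begin{IEEEproof}
Suppose first that $\dim\mathcal D\ge2$. Then some $\bD_0^{-1}\bD$ is not
scalar, and a polynomial in it is a coordinate projection
$\bP\ne\zero,\bI$. Relabel the channels so that $\bP$ projects onto the
first $p$ coordinates, where $0<p<n$.

Call $\bA$ \emph{generating} if the finite products of $\bP$ and $\bA$
span $\mathbb R^{n\times n}$. The cyclic shift
$\bA_0:\be_j\mapsto\be_{j+1}$ is generating. Indeed,
$\bA_0^{-1}=\bA_0^{n-1}$ and
$\bP-\bP\bA_0\bP\bA_0^{-1}=\be_1\be_1^\top$, and multiplying by powers of
$\bA_0$ gives every $\be_i\be_j^\top$. Choose $n^2$ products that are
linearly independent at $\bA_0$. The determinant of their vectorizations
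is a nonzero polynomial in $\bA$, so almost every $\bA$ is generating.

Hence $\bD_0^{-1}(\bGam_1^{-1}-\bPhi)$ is generating for almost every
$\bPhi$. For such a $\bPhi$ and any equivalent $\bPsi$,
Lemma~\ref{lem:kernel} shows that $\ker(\bPsi-\bPhi)$ is nonzero and
invariant under all matrices. So $\bPsi=\bPhi$.

If $\dim\mathcal D=1$, then $\bGam_k^{-1}=\bGam_1^{-1}+s_k\bD_0$. At
three distinct regimes every gain then takes three distinct values. The
claim follows from Theorem~\ref{thm:closed}, whose proof is independent
of this section.
\end{IEEEproof}

\section{How Much Gain Variation Is Needed}\label{sec:count}

\subsection{Two regimes versus three}

For two regimes that differ in every coordinate, put
\[
\kappa_j=\frac{\gamma_j^{(2)}+\gamma_j^{(1)}}
{\gamma_j^{(2)}-\gamma_j^{(1)}},
\]
and call $\max_j\kappa_j-\min_j\kappa_j$ the \emph{spread}.

\begin{theorem}[Two regimes]\label{thm:two}
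Consider designs with $q=2$ in which every gain varies.

(i) If the spread is at most $1$, every admissible $\bPhi$ is globally
identified and satisfies the rank condition.

(ii) For each $n\ge4$ and $c>1$, some design of spread $c$ fails to
identify some admissible $\bPhi$.

(iii) If one gain rises and another falls, there are equivalent,
entrywise positive $\bPhi$ and $\bPsi$ that both satisfy the rank
condition and have $\rho(\bPhi\bGam_1)\ne\rho(\bPsi\bGam_1)$. Such a
$\bPsi$ still exists after any sufficiently small perturbation of $\bPhi$
and the regimes.
\end{theorem}

Part (i) covers proportional regimes, and pairs in which every gain at
least triples. It extends to any design that contains such a pair.

\begin{IEEEproof}
Replacing $\bPhi$ by $\bPhi\bGam_1$ and $\bGam_k$ by
$\bGam_1^{-1}\bGam_k$, we may take $\bGam_1=\bI$ and $\bGam_2=\bI+\bH$.
Here $\bH=\diag(\mathbf h)$, with $h_j>-1$, $h_j\ne0$ and
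$\kappa_j=1+2/h_j$.

(i) Since $|\kappa_j|>1$, all $\kappa_j$ have the same sign. Exchanging
the regimes before normalizing if necessary, assume $\mathbf h>0$.

Suppose some solution has $\bW\ne\zero$. By \eqref{eq:syl} and (F3), the
matrices $\bH\bR_2(\bPhi)$ and $-\bM_1(\bPsi)\bH$ share an eigenvalue.
The first is invertible, so we can write this eigenvalue as $-1/s$ with
$s\in\mathbb C$. Then both of the following are singular:
\begin{align*}
\bI-s\bM_1(\bPsi)\bH&=\bR_1(\bPsi)\,[\bI-\bPsi(\bI+s\bH)],\\
\bI+s\bH\bR_2(\bPhi)&=[\bI+s\bH-\bPhi\bGam_2]\,\bR_2(\bPhi).
\end{align*}
If $|1+sh_i|\le1+h_i$ for all $i$, then
$|\bPsi(\bI+s\bH)|\le\bPsi\bGam_2$, and (F2) makes the first matrix
invertible. If $|1+sh_j|\ge1$ for all $j$, then
$|\bPhi\bGam_2(\bI+s\bH)^{-1}|\le\bPhi\bGam_2$, and (F2) makes the second
invertible. So there are $i$ and $j$ such that $x=1/h_i$ and $y=1/h_j$
satisfy $|s+x|>1+x$ and $|s+y|<y$. The triangle inequality gives
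$1+x<y+|x-y|$. This forces $y>x$ and $\kappa_j-\kappa_i=2(y-x)>1$, a
contradiction.

(ii) Let $u=(1+c)/(3+c)\in(\tfrac12,1)$. Set $\gamma_j^{(2)}=3$ for
$j\le2$ and $\gamma_j^{(2)}=1/u$ for $j\ge3$. The $\kappa_j$ take the
values $2$ and $2+c$, so the spread is $c$. The function
\[
F(a,b)=(1+3a)(u+b)-(1+a)(1+b)
\]
has $F(0,0)=u-1<0$ and $F(\tfrac13,u)=(8u-4)/3>0$. It therefore has a
zero with $0<a<\tfrac13$ and $0<b<u$. Let $\boldsymbol\Pi$ be the
$2\times2$ swap matrix and let $\bx=(1,-1)^\top$. For $|t|\le1$, the
matrix
\[
\bPhi_t=\begin{bmatrix}a\boldsymbol\Pi&\one\one^\top+t\bx\bx^\top\\
\zero&b\boldsymbol\Pi\end{bmatrix},
\]
padded with zeros to size $n$, is admissible. Since
$\boldsymbol\Pi\bx=-\bx$, its resolvent depends on $t$ only through the
off-diagonal term
\[
\frac{t\,\bx\bx^\top}{(1+a\gamma_1^{(k)})(1/\gamma_3^{(k)}+b)} .
\]
As $F(a,b)=0$, this term is the same in both regimes. So all the
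$\bPhi_t$ are equivalent.

(iii) Let $\eta=-\min_jh_j\in(0,1)$. For a vector $\boldsymbol\delta>0$
and $\mu\in(\eta,1)$, define
\[
m_j(\mu)=\frac{\delta_j(1-\mu)}{h_j+\mu}>0,\qquad
f(\mu)=\frac{\mathbf h^\top\mathbf m(\mu)}{\mu}.
\]
Note that $m_j'(\mu)=-\delta_j(1+h_j)/(h_j+\mu)^2<0$. We have
$f\to-\infty$ as $\mu\downarrow\eta$ and $f\to0$ as $\mu\uparrow1$. Fix
$\mu_0\in(\eta,1)$. Taking $\delta_i$ large at an index with $h_i>0$
makes $f(\mu_0)>0$. The rational function $f$ has finitely many critical
values, so we can rescale $\boldsymbol\delta$ so that $f(\mu_0)>1$ and
$1$ is not a critical value. Then there are $\mu_1<\mu_0<\mu_2$ in
$(\eta,1)$ at which $f=1$ and $f'\ne0$.

Let $\mu$ be either point, and put $\mathbf m=\mathbf m(\mu)$ and
$\sigma=\one^\top\mathbf m$. Consider the positive matrix
$\one\mathbf m^\top/(1+\sigma)$. Since $\mathbf h^\top\mathbf m=\mu$, its
spectral radii in the two regimes are $\sigma/(1+\sigma)$ and
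$(\sigma+\mu)/(1+\sigma)$. So it is admissible, and
\[
\bM_1=\one\mathbf m^\top,\quad
\bM_2=\frac{\one\mathbf m^\top\bGam_2}{1-\mu},\quad
\bM_2-\bM_1=\one\boldsymbol\delta^\top .
\]
The matrices $\bPhi$ and $\bPsi$ obtained from $\mu_1$ and $\mu_2$ are
thus equivalent. Their first-regime radii differ, because $\sigma$ is
strictly decreasing in $\mu$.

Next we check the rank condition. The only nonzero eigenvalue of
$-\bM_1\bH$ is $-\mu$, and $\bH\bR_2$ is invertible. The determinant
formula for a rank-one update gives
\begin{align*}
\det(\bH\bR_2+\mu\bI)
&=\det(\bH+\mu\bI)\,\big(1-\mathbf h^\top\mathbf m'(\mu)\big)\\
&=-\mu f'(\mu)\det(\bH+\mu\bI)\ne0 .
\end{align*}
So these two matrices share no eigenvalue. By \eqref{eq:syl} and (F3),
the rank condition holds at both $\bPhi$ and $\bPsi$.

For $q=2$, the rank condition at $\bPsi$ says that the map $\bM_2-\bM_1$
has an invertible derivative there. By the implicit function theorem,
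each small perturbation of $\bPhi$ and the regimes has an equivalent
matrix near $\bPsi$. The other stated properties are open conditions.
\end{IEEEproof}

Example \eqref{eq:example} is the case $\mathbf h=(1,-\tfrac15)$,
$\boldsymbol\delta=(85,13)/48$, $\mu_1=\tfrac14$, $\mu_2=\tfrac12$.

\begin{corollary}[Three is the threshold]\label{cor:three}
Fix any $\bPhi\ge0$. Almost every three-regime design for which $\bPhi$
is admissible identifies it globally. For each $n\ge2$ there is a $\bPhi$
for which the same statement with two regimes is false.
\end{corollary}

\begin{IEEEproof}
Almost every triple is separating. With
$\bR_k^\circ=\bR_k(\bPhi^\circ)$, the determinant of the linear map
\[
\bE\mapsto\bR_2^\circ\bE\bGam_2\bR_2^\circ
-\bR_1^\circ\bE\bGam_1\bR_1^\circ
\]
is a rational function of the regimes. By Theorem~\ref{thm:two}(i), it is
nonzero at $\bgam^{(1)}=\varepsilon\one$, $\bgam^{(2)}=2\varepsilon\one$
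for small $\varepsilon>0$. So the rank condition holds at $\bPhi^\circ$
for almost every triple, and Theorem~\ref{thm:main}(iii) applies. For two
regimes, Theorem~\ref{thm:two}(iii) gives a $\bPhi$ that is unidentified
on an open set of designs.
\end{IEEEproof}

\subsection{The dark block}

Now suppose that the gains in a nonempty set $U$ are constant, and let
$V=U^c$. The $U\times U$ block of $\bM_k$ is called \emph{dark} in
\cite{woo}. It is shown there to be invisible at first order, and its
status in the exact model is left open.

\begin{theorem}[Constant gains]\label{thm:dark}
Let $U\ne\emptyset$ and let $\bPhi$ be admissible.

(i) There are other matrices equivalent to $\bPhi$ and arbitrarily close
to it. For each $k$, the supremum of $\rho(\bPsi\bGam_k)$ over equivalent
$\bPsi$ is $1$.

(ii) Suppose $\bPhi$ is entrywise positive. For every sufficiently small
$\bX\in\mathbb R^{U\times U}$ there is an equivalent $\bPsi$ such that
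$\bM_k(\bPsi)-\bM_k(\bPhi)$ equals $\bX$ on the dark block and vanishes
elsewhere.

The same matrices $\bPsi$ work simultaneously for all positive values of
the gains in $V$ at which $\bPhi$ is stable.
\end{theorem}

\begin{IEEEproof}
Rescale the columns in $U$ so that their gains equal $1$. Put
$\bN=(\bI-\bPhi_{UU})^{-1}$, $\bP=\bN\bPhi_{UV}$ and $\bQ=\bPhi_{VU}\bN$.
Given an invertible $\bN'\ge0$ with inverse $\bA$, define
\begin{gather*}
\bPsi_{UU}=\bI-\bA,\quad\bPsi_{UV}=\bA\bP,\quad\bPsi_{VU}=\bQ\bA,\\
\bPsi_{VV}=\bPhi_{VV}+\bQ(\bN^{-1}-\bA)\bP .
\end{gather*}
Then $\bN'\bPsi_{UV}=\bP$, $\bPsi_{VU}\bN'=\bQ$, and
\[
\bPsi_{VV}+\bPsi_{VU}\bN'\bPsi_{UV}=\bPhi_{VV}+\bPhi_{VU}\bN\bPhi_{UV}.
\]
By block inversion \eqref{eq:block}, the resolvent of $\bPsi$ exists
wherever $\bPhi$ is stable. It is obtained from that of $\bPhi$ by
replacing the first summand $\bN$ of $\bR_{UU}$ with $\bN'$, and so it is
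nonnegative. If $\bPsi\ge0$, then (F1) shows that $\bPsi$ is admissible,
and it is equivalent to $\bPhi$. The definition of $\bPsi$ does not
involve the gains in $V$.

(i) Take $\bN'=\bN/\varepsilon$ with $0<\varepsilon<1$. The off-diagonal
blocks of $\bPsi$ are $\varepsilon$ times those of $\bPhi$, and
\begin{align*}
\bPsi_{UU}&=(1-\varepsilon)\bI+\varepsilon\bPhi_{UU},\\
\bPsi_{VV}&=\bPhi_{VV}+(1-\varepsilon)\bPhi_{VU}\bN\bPhi_{UV}.
\end{align*}
So $\bPsi\ge0$, $\bPsi\ne\bPhi$ and $\rho(\bPsi\bGam_k)\ge1-\varepsilon$.
Let $\varepsilon\uparrow1$ for the first claim and
$\varepsilon\downarrow0$ for the second.

(ii) Take $\bN'=\bN+\bX$. At $\bX=\zero$ both $\bN'$ and $\bPsi=\bPhi$
are entrywise positive, and they remain so for small $\bX$.
\end{IEEEproof}

Thus, if one gain never moves, the coefficients $\bB_k$ cannot certify
any positive stability margin. Together with Theorem~\ref{thm:generic},
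this classifies all designs with at least three distinct regimes. They
identify almost every network if all gains vary, and no network
otherwise.

\section{Recovery and Estimation}\label{sec:est}

\subsection{A closed form with unknown reversal}

Replace $\theta$ in \eqref{eq:rev} by an unknown invertible matrix
$\bTh$, so that $\bB_k=\bC-\bTh\bM_k(\bPhi)$. This allows
channel-specific reversal and reversal across channels. Take three
regimes at which every gain has three distinct values, and define
\[
\lambda_{kj}=\prod_{l\ne k}\frac1{z_{kj}-z_{lj}},\qquad
\bZ_j=\sum_{k=1}^3\lambda_{kj}\bB_k .
\]
The matrices $\bZ_j$ are functions of the data.

\begin{theorem}[Closed-form recovery]\label{thm:closed}
(i) If every $\bZ_j$ is invertible, the data determine $\bPhi$, $\bTh$
and $\bC$ uniquely. Column $j$ of $\bPhi$ is
\begin{equation}
\bPhi\be_j=\bZ_j^{-1}\sum_{k=1}^3\lambda_{kj}z_{kj}\,\bB_k\be_j .
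\label{eq:closed}
\end{equation}

(ii) For each such design, every $\bZ_j$ is invertible for almost every
admissible $\bPhi$. For each invertible $\bPhi\ge0$, the same holds for
almost every three-regime design for which $\bPhi$ is admissible.
\end{theorem}

\begin{IEEEproof}
(i) From $\bM_k(\bGam_k^{-1}-\bPhi)=\bPhi$ we get
\[
\bB_k(\bGam_k^{-1}-\bPhi)=\bC\bGam_k^{-1}-(\bC+\bTh)\bPhi .
\]
Column $j$ of the right side is affine in $z_{kj}$. The $\lambda_{kj}$
are the weights of a second divided difference, so
$\sum_k\lambda_{kj}=\sum_k\lambda_{kj}z_{kj}=0$. Summing column $j$ with
these weights gives \eqref{eq:closed}. Next, $\bZ_j=-\bTh\mathbf Y_j$,
where $\mathbf Y_j=\sum_k\lambda_{kj}\bM_k(\bPhi)$. Hence
$\bTh=-\bZ_1\mathbf Y_1^{-1}$ and $\bC=\bB_1+\bTh\bM_1(\bPhi)$.

(ii) The function $\det\mathbf Y_j$ is rational in $\bPhi$ and in the
regimes. It suffices to show in each case that it is not identically
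zero. For a fixed design, take $\bPhi=\diag(x_1,\dots,x_n)$. Then
$\mathbf Y_j$ is diagonal, with entries
$\sum_k\lambda_{kj}x_i/(z_{ki}-x_i)$. Each entry has three distinct poles
in $x_i$ with nonzero residues, so none is identically zero. For a fixed
invertible $\bPhi$, take $\bgam^{(k)}=\one/z_k$ with the $z_k$ large and
distinct. Then $\bM_k=\bPhi(z_k\bI-\bPhi)^{-1}$, and partial fractions
give $\mathbf Y_j=\bPhi\prod_k(z_k\bI-\bPhi)^{-1}$, which is invertible.
\end{IEEEproof}

Unlike Theorem~\ref{thm:main}, this result does not cover singular
$\bPhi$, for which every $\bZ_j$ is singular.

\subsection{Consequences for estimation}

The interaction estimator of \cite{woo} converges to a pseudo-true value.
The estimators below converge to the structural quantities. They start
from any estimates $\hat\bB_k$ based on $T$ periods, such as least
squares within each regime.

\begin{corollary}\label{cor:est}
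Suppose $\hat\bB_k\to\bB_k$ in probability for each $k$.

(i) Let $\theta$ be known, let the design be separating, and let
$\mathcal P$ be a compact set of admissible matrices containing $\bPhi$.
Let $\hat\bPhi$ minimize
\[
\sum_k\big\|\hat\bB_k-\hat\bB_1
+\theta\,[\bM_k(\bPsi)-\bM_1(\bPsi)]\big\|_F^2
\]
over $\bPsi\in\mathcal P$. Then, for every $\bgam$,
$\rho(\hat\bPhi\diag(\bgam))$ is consistent for
$\rho(\bPhi\diag(\bgam))$.

(ii) In the setting of Theorem~\ref{thm:closed}(i), suppose the errors
$\sqrt T(\hat\bB_k-\bB_k)$ have a joint centered normal limit. Then so do
the $\sqrt T$-scaled errors of the plug-in estimates of $\bPhi$, $\bTh$
and $\bC$.
\end{corollary}

\begin{IEEEproof}
(i) The criterion converges in probability, uniformly on $\mathcal P$, to
a continuous function whose zeros are the matrices equivalent to $\bPhi$.
Fix $\varepsilon>0$, and consider the compact subset of $\mathcal P$
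where the radius differs from the true one by at least $\varepsilon$. By
Theorem~\ref{thm:main}(i), the limit is bounded away from zero on this
subset. So $\hat\bPhi$ lies outside it with probability tending to one.

(ii) The recovery formulas are smooth near the true $\bB_k$, so the delta
method applies.
\end{IEEEproof}

Part (i) needs no rank condition and no simple Perron root. It holds even
when $\bPhi$ itself is not identified.

\subsection{The full-period regressor}

Return to a known scalar $\theta$. In the application of \cite{woo},
$\br_{1,t}$ is unavailable and the regressor is
$\mathbf y_t=\br_{1,t}+\br_{2,t}$. The resulting coefficient is computed
in \cite[Eq.~(11)]{woo}, where it is treated as contaminated and is not
covered by the identification theorems. In fact it is affine in the
gains. The special case $\bC=\zero$, $\mathbf v_t=\zero$ was noted in
\cite{woo-loop}.

\begin{proposition}\label{prop:full}
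In addition to Assumption~\ref{as:model}, suppose
$\mathbb E[\mathbf w_t\mathbf v_t^\top]=\zero$. Put
$\bSig_v=\mathbb E[\mathbf v_t\mathbf v_t^\top]$ and
$\bK=(\bC+\theta\bI)\bSig_1(\bSig_1+\bSig_v)^{-1}$. In regime $k$, the
regression coefficient of $\br_{\mathrm{on},t}$ on $\mathbf y_t$ is
\begin{equation}
\bB_k^{\mathrm{full}}=\bK(\bI-\bPhi\bGam_k)-\theta\bI .
\label{eq:full}
\end{equation}
If every gain varies and $\bC+\theta\bI$ is invertible, these
coefficients determine the admissible matrix $\bPhi$ uniquely, with
$\bC$, $\bSig_1$ and $\bSig_v$ unknown.
\end{proposition}

\begin{IEEEproof}
In regime $k$ we have $\mathbf y_t=\bR_k(\br_{1,t}+\mathbf v_t)$ and
\[
\br_{\mathrm{on},t}+\theta\mathbf y_t
=(\bC+\theta\bI)\br_{1,t}+\mathbf w_t .
\]
The cross moment of this vector with $\mathbf y_t$ is
$(\bC+\theta\bI)\bSig_1\bR_k^\top$. The second moment of $\mathbf y_t$ is
$\bR_k(\bSig_1+\bSig_v)\bR_k^\top$. Hence
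$\bB_k^{\mathrm{full}}+\theta\bI=\bK\bR_k^{-1}$, which is
\eqref{eq:full}. Column $j$ of this matrix is
$\bK\be_j-\gamma_j^{(k)}\bK\bPhi\be_j$. Two values of gain $j$ determine
both its intercept and its slope. So $\bK$ and $\bK\bPhi$ are known, and
$\bK$ is invertible by assumption.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For stable nonnegative networks with known reversal share, a pairwise
check on the gains gives global identification of every strongly
connected network and of the spectrum of every network. Almost every
triple of regimes passes this check. Two regimes can leave the spectral
radius ambiguous even when the Jacobian has full rank, and a constant
gain always leaves it ambiguous.

Three questions remain. We have not classified the two-regime designs in
which all gains move in the same direction and the spread exceeds one.
When the rank condition fails at a cyclic part, Theorem~\ref{thm:main}
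does not say which individual networks with that cyclic part are still
identified. Finally, our statistical statements are pointwise and
asymptotic, so the uniform spectral inference sought in \cite{woo} is not
settled here.

\end{document}
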